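# Optimal Rank Recovery from an Expert Minority in Concentric Rank-Order Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A ground truth is hard to recover when the experts are few and unidentified. Hosseini, Mandal and Puhan described such crowds by concentric mixtures of Mallows and Plackett-Luce models. Their sample bound for surprisingly popular voting over $m$ alternatives grows with $m!$. We determine the worst-case sample complexity of the best possible rule.

Suppose there are any number of groups, each *concentric*: swapping an inverted pair never makes a vote less likely. Suppose also that a fraction $p$ of the voters order each pair correctly with probability at least $(1+\gamma)/2$, where $p,\gamma\le 1/2$ are known. Then exact recovery takes
$$\Theta\left(\frac{\log m}{p\gamma^2}+\frac{\log\min\{m,1/\gamma\}}{p^2\gamma^2}\right)$$
voters. The lower bound holds for two Plackett-Luce groups, even if each voter also reports her Bayesian prediction given her vote.

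The first term is the cost of recovery when the experts are known. That many voters already suffice to order all but $O(\gamma^{-2}\log(1/p))$ alternatives, in polynomial time for fixed $\gamma$. This guarantee extends to misinformed majorities, provided that a voter's vote minus her prediction never leans against the truth, given her report on the other alternatives.

## 1 Introduction

Pooling many noisy opinions can reveal a truth that no participant knows reliably. When only a few participants are informed, pooling is slow or fails outright. The surprisingly popular (SP) algorithm [PSM17] addresses this case by collecting, with each vote, a prediction of the other votes. SP-voting adapts the idea to rankings [HMSS21, HMP24a].

To analyze SP-voting, Hosseini, Mandal and Puhan [HMP24b] proposed mixtures of $G$ Mallows or Plackett-Luce groups with a common center. They gave sufficient conditions for identification and, in the Mallows case, a sample bound of $O(m!\sqrt{m\log(m/\delta)})$. In their simulations with 1% experts, SP-voting outperformed the Copeland rule. They asked how to choose $G$, and whether the sample complexity can be made independent of $m$.

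Two elementary bounds frame the problem. In a concentric crowd every pairwise margin is at least $p\gamma$, so Copeland succeeds with $O(\log m/(p^2\gamma^2))$ voters. An aggregator who knew the experts would need only $O(\log m/(p\gamma^2))$. With 1% experts, these bounds differ by a factor of one hundred. This raises the following questions.

> How many voters does the best rule need when the experts are an unidentified minority? How much of the ranking can it recover with only as many voters as it would need if they were identified?

### 1.1 Our Contributions

- We determine the worst-case sample complexity of exact recovery over all concentric crowds, up to absolute constants (Theorem 4). For fixed $\gamma$ it is $\Theta(\log m/p+1/p^2)$. It does not depend on $G$, and its order does not depend on $m$ as long as $m\le e^{1/p}$.
- We give a rule that uses $O(\log m/(p\gamma^2))$ voters, sets aside $O(\gamma^{-2}\log(1/p))$ alternatives, and orders all the others correctly (Theorem 1). The number set aside does not grow with $m$.
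- We find the trade-off between these guarantees. For fixed $\gamma$ and $4r+2\le\sqrt m$, permitting $r$ omissions changes the term $1/p^2$ into $e^{-\Theta(r)}/p^2$ (Theorem 4).
- Under an *alignment* assumption on votes and predictions, the rule of Theorem 1 works even if the majority is wrong on every pair (Corollary 1). A second rule handles experts who each know only part of the ranking (Theorem 2).

### 1.2 Related Work

The closest work is [HMP24b]. Partial preferences are treated in [HMP24a], and [HMP26] provides a dataset of votes and predictions. A single Mallows model with fixed dispersion needs $\Theta(\log m)$ votes [CPS16]. Collas and Irurozki [CI21] study the Borda rule and the separation of groups in two-group concentric Mallows mixtures. Mixtures with distinct centers are learned in [LM18, MW22]. These analyses use the Mallows form. We use only the classical *complete consensus* property [Hen81, CFV91].

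The gap between $1/p$ and $1/p^2$ also appears in crowd labeling. In the one-coin Dawid-Skene model [DS79], each worker has a single accuracy, and estimating it from many questions essentially closes the gap [KOS14, GZ13]. Kim, Lee and Chung [KLC21] allow finitely many worker and task types. Shah, Balakrishnan and Wainwright [SBW21] allow general accuracies, provided that workers and questions are totally ordered and answers are independent. In our parameters, their least-squares estimator mislabels a *fraction* $O(\log^2 d/(np\gamma^2))$ of $d\ge n$ questions. We assume no such ordering, allow dependence within a ballot, and bound the *number* of unresolved alternatives independently of $m$.

Our first rule combines boosting [FS97] with the exponential mechanism [MT07], in the spirit of [DRV10]. The idea that stable selection permits valid inference comes from adaptive data analysis [DFH+15]. Retiring an item once it exhausts an influence budget comes from individual privacy accounting [FZ21, KMS21]. Here the protected items are the alternatives. Our lower bound uses Fano's method.

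## 2 Model

Let $A$ be a set of $m\ge2$ alternatives with true ranking $\sigma^\star$. Write $a\succ^\star b$ if $\sigma^\star$ puts $a$ above $b$. Given $\sigma^\star$, voters are independent. A voter belongs to group $g\in[G]$ with probability $p_g$, and then draws a vote from a distribution $f_g$ that depends on $\sigma^\star$. Groups are not observed. Our upper bounds hold for each $\sigma^\star$, and hence under every prior.

We summarize a voter's report by *scores* $s(a,b)=-s(b,a)\in[-1,1]$. Two choices matter.

- The *vote score* is $1$ if the vote puts $a$ above $b$, and $-1$ otherwise.
- If the voter also predicts a ranking, the *surprise score* is
$$s(a,b)=\mathbf 1[\text{the vote puts $a$ above $b$}]-\mathbf 1[\text{the prediction puts $a$ above $b$}].$$

For $X\subseteq A$, let $s_{-X}$ denote the scores of all pairs disjoint from $X$.

The *margin* of group $g$ on a pair $a\succ^\star b$ is $\mathbb E_g[s(a,b)]$. The group has *competence* $\gamma$ if all its margins are at least $\gamma$. In a *$(p,\gamma)$-crowd*, groups of total share at least $p$ have competence $\gamma$. Throughout, $p,\gamma,\delta\in(0,1/2]$.

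A rule *recovers $\sigma^\star$ with $r$ omissions* if it lists at least $m-r$ alternatives in their true order.

## 3 Concentric and Aligned Models

### 3.1 Concentric Mixtures

Let $\sigma^{ab}$ be the ranking $\sigma$ with $a$ and $b$ exchanged. A crowd is *concentric* if every group satisfies
$$f_g(\sigma)\ge f_g(\sigma^{ab})\qquad\text{whenever $a\succ^\star b$ and $\sigma$ puts $a$ above $b$.}$$
For concentric crowds we always use vote scores.

In the concentric mixture of Mallows models (CMM), $f_g(\sigma)$ is proportional to $\phi_g\le 1$ raised to the Kendall-Tau distance from $\sigma$ to $\sigma^\star$.

In the concentric mixture of Plackett-Luce models (CMPL), the alternative in true position $j$ has strength $\theta_{g,j}$, non-increasing in $j$. A vote is filled from the top by sampling without replacement in proportion to strength. As in [HMP24b], each $\theta_g$ sums to one, and the prefix sums of $\theta_g$ dominate those of $\theta_{g+1}$.

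**Lemma 1.** *Every CMM and every CMPL is concentric. A Mallows group with dispersion $\phi$ has competence $(1-\phi)/(1+\phi)$. So does a Plackett-Luce group with $\theta_{g,j+1}\le\phi\,\theta_{g,j}$ for all $j$.*

Most of our analysis needs less than concentricity. Call a crowd *aligned* if
$$\mathbb E_g\big[s(a,b)\mid s_{-\{a,b\}}\big]\ge0\qquad\text{for all $g$ and all $a\succ^\star b$.}$$
Both properties are preserved under mixing, so groups may be merged or split freely.

**Lemma 2.** *A concentric crowd is aligned, and it remains concentric when votes are restricted to a subset of $A$. Moreover, if $a\succeq^\star b\succ^\star b'\succeq^\star c$ and $X=\{a,b,b',c\}$, then*
$$\mathbb E[s(a,c)\mid s_{-X}]\ge\mathbb E[s(b,b')\mid s_{-X}].\tag{1}$$

### 3.2 Misinformed Majorities

In their experiments, [HMP24b] fit separate Plackett-Luce strengths to each group's votes and predictions. This format also accommodates a wrong majority.

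**Lemma 3.** *Suppose a voter in group $g$ draws her vote and her predicted ranking independently, from Plackett-Luce models with arbitrary positive strengths $\theta_g(a)$ and $\theta'_g(a)$. If $\theta_g(a)/\theta'_g(a)$ is non-increasing along $\sigma^\star$ for every $g$, then the surprise scores are aligned.*

For example, let everyone predict with strength $2^j$ for the alternative in true position $j$. Let non-experts also vote with $2^j$, while experts vote with $2^{-j}$. This is an aligned $(p,1/3)$-crowd, and for $p<1/2$ its majority is wrong on every pair. Predictions are necessary here, since the same vote distribution arises from the reversed truth with the two groups' roles exchanged.

Alignment of surprise scores is a modeling assumption. We do not claim that it follows from Bayesian updating.

## 4 Voting Rules for Expert Minorities

Both rules in this section *declare* some comparisons and abstain on the rest. An alternative is *unsettled* if it belongs to a pair on which the rule abstains.

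### 4.1 The Boosted Committee Rule

Suppose group $g$ has competence $\gamma_g\in[0,1]$, and put
$$I=\sum_g p_g\gamma_g^2>0,\qquad H=\sum_g p_g\ln(1/p_g).$$
Set $N=\lceil128/I\rceil$, $\eta=1+100NH$ and $T=\lceil200\ln(3m^4/\delta)\rceil$.

A *labeling* $z\in[G]^N$ guesses the groups of a batch of $N$ voters. Let $\pi(z)=\prod_ip_{z_i}$ and $\mathcal Z=\{z:\pi(z)\ge e^{-\eta}\}$. This set has at most $e^\eta$ elements. It is nonempty because $\pi$ has entropy $NH<\eta$.

The labeling $z$ *calls* $(a,b)$ if
$$\sum_{i=1}^N\gamma_{z_i}s_i(a,b)>4\Big(\sum_{i=1}^N\gamma_{z_i}^2\Big)^{1/2}.$$
It *misses* $\{a,b\}$ if it calls neither $(a,b)$ nor $(b,a)$.

**The rule.** All alternatives start active. For $t=1,\dots,T$:

1. Give each unordered pair of active alternatives weight $2^j$, where $j$ counts the earlier rounds whose chosen labeling missed it. Normalize these weights to a distribution $\nu_t$. If there is no such pair, put $\nu_t=0$.
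2. Take $N$ new voters, and let $u_t(z)$ be the $\nu_t$-mass of the pairs missed by $z$. Choose $z_t\in\mathcal Z$ with probability proportional to $\pi(z)e^{-\eta u_t(z)}$. Record its calls on all pairs, active or not.
3. Charge each alternative $\ell_t(a)=\min\{1,\eta\sum_{e\ni a}\nu_t(e)\}$. Retire it once its total charge reaches $T/100$.

Finally, declare $a\succ b$ if $(a,b)$ was called in more than $T/2$ rounds. Let $F$ be the set of retired alternatives.

**Theorem 1.** *For an aligned crowd with given shares $p_g$ and competences $\gamma_g$, the rule uses $O(\log(m/\delta)/I)$ voters, and $|F|\le200\eta=O(1+H/I)$. With probability at least $1-\delta$:*

1. *every declared comparison is correct;*
2. *every pair disjoint from $F$ is declared;*
3. *if the crowd is concentric, at most $3|F|$ alternatives are unsettled.*

The rule looks for voters who agree on the pairs that have been hardest so far. Such a search can find agreement that is due to chance. The charge $\ell_t(a)$ bounds the influence of the reports about $a$ on the search, and retirement keeps this influence small.

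For a $(p,\gamma)$-crowd we use just two groups, with shares $p,1-p$ and competences $\gamma,0$. Then $I=p\gamma^2$ and $H\le p\ln(e/p)$. The true number of groups is not needed.

**Corollary 1.** *In an aligned $(p,\gamma)$-crowd, $O(\log(m/\delta)/(p\gamma^2))$ voters recover $\sigma^\star$ with $r_0=O(\gamma^{-2}\log(1/p))$ omissions, with probability at least $1-\delta$. The running time is $(1/p)^{O(1/\gamma^2)}\,\mathrm{poly}(m,\log(1/\delta))$. A further $O(\log(r_0\log(m)/\delta)/(p\gamma)^2)$ voters recover all of $\sigma^\star$ with probability at least $1-2\delta$.*

With surprise scores, the rule is a reweighted form of pairwise SP-voting, and Corollary 1 covers the crowds of Lemma 3.

### 4.2 The Matching Rule

To settle more alternatives, we must use evidence about expertise that is too weak to identify anyone. Fix an integer $k\ge1$, and put $\lambda=\gamma/4$ and $\Lambda=2m^{2k}/\delta$. For a list $M$ of disjoint ordered pairs, define
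$$L_M(s)=\prod_{e\in M}(1+\lambda s(e)),\qquad w_M(s)=\frac{pL_M(s)}{1-p+pL_M(s)}.$$

A *test* $(M,e)$ consists of such a list with $0\le|M|<k$ and an ordered pair $e=(a,b)$ disjoint from it. The test *passes* if
$$\prod_{i=1}^n\Big(1+\tfrac{\lambda}{4}\,w_M(s_i)\,s_i(e)\Big)\ge\Lambda .$$
The rule runs all tests, of which there are at most $2m^{2k}$. It declares $a\succ b$ if some test with $e=(a,b)$ passes.

**Theorem 2.** *Suppose the crowd is aligned and*
$$n\ge\frac{8k\ln\Lambda}{J_k},\qquad\text{where }J_k=\frac p4\ln\Big(1+p\big(e^{\gamma^2k/16}-1\big)\Big).$$
*Then with probability at least $1-\delta$:*

1. *every declared comparison is correct;*
2. *for every union of groups with share at least $p$, there are no $k$ disjoint undeclared pairs on which its margin is at least $\gamma$;*
3. *if the crowd is a concentric $(p,\gamma)$-crowd, at most $8k^2$ alternatives are unsettled.*

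Part 2 does not require anyone to be competent on the whole ranking. For $k=\lceil32\gamma^{-2}\ln(1/p)\rceil$ we have $J_k\ge p\gamma^2k/128$. Thus $O(k\log(m/\delta)/(p\gamma^2))$ voters reveal every comparison on which a group of share at least $p$ has margin at least $\gamma$, apart from those touching fewer than $2k$ alternatives per group.

## 5 Sample Complexity Results

Let $n^\star(m,p,\gamma,r)$ be the least number of voters with which some rule recovers $\sigma^\star$ with $r$ omissions, with probability at least $2/3$. The rule must do so for every $\sigma^\star$, every full-support prior and every concentric $(p,\gamma)$-crowd.

The rule knows $p$ and $\gamma$. It receives each vote $\sigma_i$ together with the prediction used in [HMP24b], namely the Bayesian distribution of another vote given $\sigma_i$. Thus SP-voting is among the permitted rules.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all integers $r\ge0$ and $q\ge1$ with $d=(2r+1)q\le m/2$,*
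$$n^\star(m,p,\gamma,r)\ge\frac{c\ln(q+1)}{\gamma^2}\,\max\left\{\frac1p,\ \frac{e^{-\gamma^2d}}{p^2}\right\}.$$
*The bound holds already for a two-group CMPL with known parameters and a uniform prior. The bound with $1/p$ holds even if each voter's group is revealed.*

Take $q=1$ and $4r+2\le m$. Then any rule with at most $p^{-3/2}\gamma^{-2}$ voters needs $(2r+1)\gamma^2\ge\frac12\ln(1/p)-O(1)$. So the number of omissions in Corollary 1 has the optimal order when $p$ is small and $r_0\le m\le e^{1/\sqrt p}$.

Combining the two rules gives matching upper bounds.

**Theorem 4.**

*(a) With absolute implied constants,*
$$n^\star(m,p,\gamma,0)=\Theta\left(\frac{\log m}{p\gamma^2}+\frac{\log\min\{m,1/\gamma\}}{p^2\gamma^2}\right).$$
*The upper bound holds with success probability $1-\delta$ after dividing the arguments of both logarithms by $\delta$. It is attained by a rule that uses only votes and, for fixed $\gamma$, runs in time polynomial in $m$, $1/p$ and $\log(1/\delta)$.*

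*(b) There are $c,C>0$, depending only on $\gamma$, such that whenever $4r+2\le\sqrt m$,*
$$c\left(\frac{\log m}{p}+\frac{e^{-Cr}}{p^2}\right)\le n^\star(m,p,\gamma,r)\le C\left(\frac{\log m}{p}+\frac{e^{-cr}}{p^2}\right).$$

The sufficient conditions of [HMP24b] suggested that recovery becomes harder as non-experts come to resemble experts. Theorem 3 exhibits such an obstacle for every rule. The crowds that force the $1/p^2$ term have non-experts who match the experts everywhere except on a few pairs.

If non-experts are instead ignorant on many disjoint pairs, their ignorance exposes them. Copeland cannot exploit this. On the instance in Appendix A.5 with $\lfloor m/2\rfloor$ such pairs and $o(1/(p\gamma)^2)$ voters, it does essentially no better than a coin on each of them. Corollary 1 applies to the same instance.

## 6 Discussion and Future Work

For concentric crowds with fixed $\gamma$, not knowing the experts costs either $O(1/p^2)$ extra voters or $O(\log(1/p))$ omitted alternatives. Neither cost grows with the number of alternatives or groups.

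Our results have several limits. First, the $1/p^2$ lower bound concerns predictions formed from the vote alone. It does not apply if voters know and reveal their own group, and we do not claim it for the subclass CMM. Second, our rules use full ballots, and it would be useful to know how short the ballots can be. Finally, our constants are large and the running time is exponential in $1/\gamma^2$. Finding a practical rule with the same guarantees remains open.

## A Missing Proofs

### A.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* Let $a\succ^\star b$, and let $\sigma$ put $a$ above $b$.

Exchanging them creates the inversion $\{a,b\}$. For each $c$ between them in $\sigma$, the number of inversions among $\{a,c\}$ and $\{b,c\}$ rises by two or stays the same. No other pair changes. A Mallows group therefore has $f_g(\sigma^{ab})\le\phi f_g(\sigma)$. Summing over such $\sigma$ gives a margin of at least $(1-\phi)/(1+\phi)$.

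A Plackett-Luce probability is the product of all strengths divided by the product of the suffix sums of the vote. The exchange replaces $b$ by the weakly stronger $a$ in some suffixes, so the probability cannot rise. The margin is $(\theta(a)-\theta(b))/(\theta(a)+\theta(b))$, which gives the stated competence. ∎

*Proof of Lemma 2.* Let $a\succ^\star b$ with $a,b\in X$. The exchange of $a$ and $b$ fixes $s_{-X}$. It maps the votes with $a$ above $b$ bijectively to those with $b$ above $a$, without raising probabilities. Taking $X=\{a,b\}$ proves alignment. Summing the defining inequality over the extensions of a ranking of a subset proves the claim about restrictions.

For a third alternative $c$, the difference $s(a,c)-s(b,c)$ is $2$ if the vote has the order $a,c,b$. It is $-2$ if the order is $b,c,a$, and $0$ otherwise. The same exchange therefore gives
$$\mathbb E[s(a,c)\mid s_{-X}]\ge\mathbb E[s(b,c)\mid s_{-X}].$$
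Applying this fact to $b'\succ^\star c$, with third alternative $b$, gives $\mathbb E[s(b,c)\mid s_{-X}]\ge\mathbb E[s(b,b')\mid s_{-X}]$. If $a=b$ or $b'=c$, the corresponding step is an equality. This proves (1). ∎

*Proof of Lemma 3.* A Plackett-Luce ranking sorts independent exponential variables whose rates are the strengths. Within a group, $s(a,b)$ is therefore independent of $s_{-\{a,b\}}$. For $a\succ^\star b$, its mean is
$$\frac{\theta_g(a)}{\theta_g(a)+\theta_g(b)}-\frac{\theta'_g(a)}{\theta'_g(a)+\theta'_g(b)},$$
which is nonnegative because $\theta_g(a)/\theta_g(b)\ge\theta'_g(a)/\theta'_g(b)$. ∎

### A.2 Proof of Theorem 1

The rule uses $NT=O(\log(m/\delta)/I)$ voters. The charges in one round sum to at most $2\eta$, so $|F|\le200\eta$. Retired alternatives are not charged, so we always have
$$\sum_t\ell_t(a)\le T/100+1\le T/50\qquad\text{for all }a.\tag{2}$$

Write $\mathbb E_t$ and $\Pr_t$ for conditioning on the rounds before $t$. These rounds determine $\nu_t$ and $\ell_t$. Let $Q$ be the law of $z_t$ given the past and the current batch.

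**Step 1: pairs outside $F$ are rarely missed.** Let $z^\star$ list the true groups of the batch, and let $V=\sum_i\gamma_{z^\star_i}^2$. Since $\mathbb EV=NI\ge128$, the Chernoff bound gives $\Pr(V<64)\le e^{-16}$.

Fix $a\succ^\star b$ and condition on $z^\star$ with $V\ge64$. The sum $\sum_i\gamma_{z_i^\star}s_i(a,b)$ has mean at least $V\ge8\sqrt V$. By Hoeffding's inequality, it is at most $4\sqrt V$ with probability at most $e^{-8}$. Hence $\mathbb E_t\,u_t(z^\star)\le e^{-16}+e^{-8}$.

Put $Z=\sum_{z\in\mathcal Z}\pi(z)e^{-\eta u_t(z)}$. Then $0\le\mathrm{KL}(Q\|\pi)=-\eta\,\mathbb E_Qu_t-\ln Z$. If $z^\star\in\mathcal Z$, keeping only its term in $Z$ gives
$$\mathbb E_Qu_t\le u_t(z^\star)+\frac{\ln(1/\pi(z^\star))}{\eta}.$$
If $z^\star\notin\mathcal Z$, the right side exceeds $1$, so the inequality still holds. Since $\mathbb E\ln(1/\pi(z^\star))=NH\le\eta/100$, we obtain $\mathbb E_t\,u_t(z_t)\le0.02$.

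Let $\Phi_t$ be the total unnormalized weight of the active pairs at the start of round $t$. Retirement only removes pairs, so $\Phi_{t+1}\le(1+u_t(z_t))\Phi_t$. Thus $\mathbb E\Phi_{T+1}\le m^2e^{0.02T}$. By Markov's inequality, $\Phi_{T+1}<2^{T/10}$ except with probability at most $m^2e^{-T/200}$. In that event, every pair disjoint from $F$ is missed in fewer than $0.1T$ rounds.

**Step 2: stability.** For $X\subseteq A$, define $Q_X$ like $Q$, but count in $u_t$ only the pairs disjoint from $X$. Given the past, $Q_X$ depends on the batch only through $(s_{i,-X})_i$.

Put $x=\eta\sum_{a\in X}\sum_{e\ni a}\nu_t(e)$. Each unnormalized weight of $Q$ is between $e^{-x}$ and $1$ times the corresponding weight of $Q_X$. Hence $Q\ge e^{-x}Q_X$, and
$$\mathrm{TV}(Q,Q_X)\le\min\{1,x\}\le\sum_{a\in X}\ell_t(a).\tag{3}$$

**Step 3: wrong calls are rare.** Fix $a\succ^\star b$, put $X=\{a,b\}$, and condition on $(s_{i,-X})_i$. This fixes $Q_X$. The scores $s_i(a,b)$ remain independent, and alignment gives them nonnegative means. By Hoeffding's inequality, each fixed labeling calls $(b,a)$ with probability at most $e^{-8}$. (A labeling whose weights all vanish calls nothing.) By (3),
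$$\Pr\nolimits_t\big(z_t\text{ calls }(b,a)\big)\le e^{-8}+\ell_t(a)+\ell_t(b).$$

By (2), these conditional probabilities always sum to at most $0.05T$. By the Azuma-Hoeffding inequality, $(b,a)$ is called more than $0.1T$ times with probability at most $e^{-T/200}$.

Outside these events, part 1 holds. Together with Step 1, every pair disjoint from $F$ is called correctly at least $0.8T$ times, which gives part 2.

**Step 4: concentric crowds.** Fix $a\succeq^\star b\succ^\star b'\succeq^\star c$, put $X=\{a,b,b',c\}$, and condition on $(s_{i,-X})_i$. Scores are $\pm1$ and independent across voters, and the weights $\gamma_{z_i}$ are nonnegative. By (1), each fixed labeling is therefore at least as likely to call $(a,c)$ as to call $(b,b')$.

Let $Y_t=\mathbf 1[z_t\text{ calls }(b,b')]-\mathbf 1[z_t\text{ calls }(a,c)]$. By (3) and (2),
$$\sum_t\mathbb E_tY_t\le2\sum_t\sum_{v\in X}\ell_t(v)\le0.16T.$$
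By Azuma-Hoeffding, $\sum_tY_t\le0.26T$ except with probability at most $e^{-T/200}$.

Suppose this holds for all such quadruples. If the closed interval of $\sigma^\star$ from $a$ to $c$ contains two alternatives outside $F$, then $(a,c)$ is called at least $0.54T$ times and is declared. So every unsettled alternative lies in $F$ or is adjacent in $\sigma^\star$ to a member of $F$. This gives part 3.

The total failure probability is at most $3m^4e^{-T/200}\le\delta$. ∎

### A.3 Proof of Corollary 1

Apply Theorem 1 with two groups, and output the declared order of $A\setminus F$. Here $\eta=O(\gamma^{-2}\log(1/p))$. The set $\mathcal Z$ consists of the labelings with at most a certain number of experts, and $|\mathcal Z|\le e^\eta$. Enumerating it gives the running time.

For exact recovery, insert the members of $F$ one at a time by binary search. Answer each comparison by the sign of the total score of a single set of $n'$ new voters. The population margin is at least $p\gamma$, so a fixed comparison fails with probability at most $e^{-n'p^2\gamma^2/2}$. An error-free execution makes at most $r_0\lceil\log_2m\rceil$ comparisons, and these are determined by $\sigma^\star$ and $F$. A union bound over them completes the proof. ∎

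### A.4 Proof of Theorem 2

For a test $(M,e)$, put $y=\lambda w_M(s)s(e)$, so that $|y|\le1/4$. Call the test *strong* if $\mathbb E\ln(1+y)\ge J_k/k$.

**Step 1: wrong tests fail and strong tests pass.** The weight $w_M$ is nonnegative and depends only on pairs disjoint from $e$. If $e$ is wrongly oriented, alignment gives $\mathbb Ey\le0$. The test statistic then has mean at most $1$, so the test passes with probability at most $1/\Lambda$. Such a test is not strong.

For $|y|\le1/4$ we have
$$(1+y/4)^{-1}\le1-\frac y4+\frac{y^2}{12}\le1-\frac14\ln(1+y).$$
Apply Markov's inequality to the reciprocal of the statistic. A strong test fails with probability at most $\Lambda e^{-nJ_k/(4k)}\le1/\Lambda$.

By a union bound, with probability at least $1-\delta$ all wrong tests fail and all strong tests pass. This proves part 1. We work on this event from now on.

**Step 2: every suitable matching contains a strong test.** Let $M=(e_1,\dots,e_k)$ list disjoint, correctly oriented pairs on which some union of groups of share at least $p$ has margin at least $\gamma$. Write the population law as $pP_1+(1-p)P_0$. Here $P_1$ is the law of that union, and $P_0$ is a mixture of groups, hence aligned. Put
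$$K=e^{\lambda^2k},\qquad x=p(K-1),\qquad\psi(L)=\ln(1-p+pL).$$
We will use $\ln(1+v)\ge v-v^2$ for $v\ge-1/2$.

Under $P_1$ we have $\mathbb E_1\ln L_M\ge k(\lambda\gamma-\lambda^2)=3\lambda^2k$. The function $t\mapsto\psi(e^t)$ is convex and increasing, so Jensen's inequality gives
$$\mathbb E_1\psi(L_M)\ge\psi(K^3)\ge\ln(1+3x).$$

Under $P_0$, replace $s(e_k),s(e_{k-1}),\dots,s(e_1)$ in turn by independent fair signs. As a function of one score, $\psi(L_M)$ is concave and increasing. It therefore lies above its chord on $[-1,1]$, and this chord has nonnegative slope. The score being replaced has nonnegative mean given the remaining ones. So no replacement increases the expectation.

The resulting product $L'$ has mean $1$ and variance $(1+\lambda^2)^k-1\le K-1$. Hence
$$\mathbb E_0\psi(L_M)\ge\mathbb E\ln\big(1+p(L'-1)\big)\ge-p^2(K-1)=-px.$$
We also have $(1-p)\psi(L_M)\ge(1-p)\ln(1-p)\ge-p$.

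By concavity and monotonicity of the logarithm, $\min\{x,1\}\le\ln(1+3x)/\ln4\le\frac34\ln(1+3x)$. Combining these bounds,
$$\mathbb E\psi(L_M)\ge p\big(\ln(1+3x)-\min\{x,1\}\big)\ge\frac p4\ln(1+3x)\ge J_k.$$

Let $M_j=(e_1,\dots,e_j)$. The definition of $w_M$ gives the telescoping identity
$$\psi(L_M)=\sum_{j=1}^k\ln\big(1+\lambda w_{M_{j-1}}(s)\,s(e_j)\big).$$
So some test $(M_{j-1},e_j)$ is strong, and $e_j$ is declared. This proves part 2.

**Step 3: concentric crowds.** Suppose $a\succ^\star c$ have at least $2k$ alternatives strictly between them. Form $M$ from $2k$ of these, and let $(M_{j-1},e_j)$ be the strong test from Step 2.

The weight $w_{M_{j-1}}$ is a function of $s_{-X}$, where $X$ consists of $a$, $c$ and the endpoints of $e_j$. Since scores are $\pm1$, inequality (1) shows that $(M_{j-1},(a,c))$ is also strong. So $(a,c)$ is declared.

The graph of undeclared pairs thus has maximum degree at most $4k$. By part 2, the endpoints of a maximal matching form a vertex cover of size at most $2(k-1)$. At most $2(k-1)(4k+1)\le8k^2$ alternatives are therefore unsettled. ∎

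### A.5 Proof of Theorem 3

**The instance.** Take two groups with shares $p$ and $1-p$, and a small $\rho>0$. For $j\le d$, give positions $2j-1$ and $2j$ the strengths $\rho^j(1+\gamma)$ and $\rho^j(1-\gamma)$ in group 1. Give both positions strength $\rho^j$ in group 2. In both groups, give each position $i>2d$ strength $\rho^i$.

For small $\rho$, both vectors are non-increasing. They have the same sum, and the prefix sums of the first dominate those of the second. After normalization they form a CMPL in which group 1 has competence $\gamma$. With known parameters and a uniform prior, each prediction is a known function of the vote, so we may ignore predictions.

For $x\in\{\pm1\}^d$, obtain $\sigma_x$ from $a_1\succ\dots\succ a_m$ by exchanging $a_{2j-1}$ and $a_{2j}$ whenever $x_j=-1$. Suppose the truth is $\sigma_x$. As $\rho\to0$, the vote converges in law to $\sigma_y$, where $y$ has distribution
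$$P_x(y)=2^{-d}\big(1-p+pD_x(y)\big),\qquad D_x(y)=\prod_{j=1}^d(1+\gamma x_jy_j).$$
For fixed $n$, the best achievable success probability converges too, with or without group labels. It therefore suffices to treat this limit.

Split the $d$ coordinates into $2r+1$ blocks of size $q$. Choose $x$ uniformly among the vectors with at most one $-1$ in each block. Then $x$ differs from the all-ones vector $\mathbf 1$ in some number $h\le2r+1$ of coordinates.

**Information per voter.** If the group is revealed, the divergence between one voter's data under $x$ and under $\mathbf 1$ is
$$ph\gamma\ln\frac{1+\gamma}{1-\gamma}\le4p\gamma^2(2r+1).\tag{4}$$
If the group is hidden, we bound the KL divergence by the $\chi^2$ divergence and use $P_{\mathbf 1}\ge2^{-d-1}$. With $y$ uniform,
$$\begin{aligned}
\mathrm{KL}(P_x\|P_{\mathbf 1})&\le2p^2\,\mathbb E_y(D_x-D_{\mathbf 1})^2\\
&=4p^2(1+\gamma^2)^d\left(1-\Big(\frac{1-\gamma^2}{1+\gamma^2}\Big)^h\right)\le8p^2\gamma^2(2r+1)e^{\gamma^2d}.
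\end{aligned}\tag{5}$$

**Information needed.** A list that omits at most $r$ alternatives specifies $x$ on at least $r+1$ entire blocks. If the data were generated from $\mathbf 1$, independently of $x$, the list would thus be correct with probability at most $\beta=(q+1)^{-(r+1)}\le1/2$.

Suppose the rule succeeds with probability at least $2/3$ on the true data. By data processing, the divergence between these two joint laws of $x$ and the data is at least
$$\tfrac23\ln\frac{2}{3\beta}+\tfrac13\ln\frac{1}{3(1-\beta)}\ \ge\ c'\ln\frac1\beta=c'(r+1)\ln(q+1).$$
Here $c'>0$ is absolute, because the ratio of the left side to $\ln(1/\beta)$ is continuous and positive on $(0,1/2]$ and tends to $2/3$ as $\beta\to0$.

The same divergence is at most $n$ times the bound in (4) if groups are revealed, and at most $n$ times the bound in (5) if they are hidden. Revealing groups can only help the rule, so both claimed bounds follow. ∎

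### A.6 Proof of Theorem 4

**Lower bounds.** For (a), apply Theorem 3 with $r=0$, first with $q=\lfloor m/2\rfloor$ and then with $q=\min\{\lfloor m/2\rfloor,\lfloor\gamma^{-2}\rfloor\}$. For (b), apply it with $q=\lfloor\sqrt m\rfloor$ and with $q=1$. In each case, the larger of the two bounds is at least half their sum.

**Upper bound in (a).** Each run of a rule below uses new voters. We maintain a set $X$ and a deterministic bound $B\ge|X|$, such that every pair not contained in $X$ has been declared correctly. By Lemma 2, the restriction to $X$ is again a concentric $(p,\gamma)$-crowd.

*First stage.* Run the boosted committee rule with error probability $\delta/3$, and let $X$ be the set of unsettled alternatives. This uses $O(\log(m/\delta)/(p\gamma^2))$ voters and gives the bound $B_0=600\eta=O(\gamma^{-2}\log(1/p))$.

*Halving stages.* While $B\ge\gamma^{-8}$, run the matching rule on $X$ with $k=\lfloor\sqrt B/4\rfloor$ and error probability $\delta/B$. Replace $X$ by the alternatives that this run leaves unsettled, and halve $B$. This is valid because $8k^2\le B/2$. Since $B\ge256$ in every such stage, the error probabilities sum to at most $\delta/128$.

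The inequality $\ln(1+v)\ge v/(1+v)$ gives
$$\frac1{J_k}\le\frac4p+\frac{4}{p^2(e^{\gamma^2k/16}-1)}.\tag{6}$$
As $k\ge\sqrt B/8$, the stage with bound $B$ uses
$$O\left(B^2\log(1/\delta)\left(\frac1p+\frac{1}{p^2\big(e^{\gamma^2\sqrt B/128}-1\big)}\right)\right)\tag{7}$$
voters.

The condition $B\ge\gamma^{-8}$ gives $\gamma^2\sqrt B\ge B^{1/4}$, so $e^{\gamma^2\sqrt B/128}-1=\Omega(B^3)$. Summing (7) over the geometric sequence of bounds gives $O(\log(1/\delta)(B_0^2/p+1/p^2))$.

If any halving stage occurs, then $\gamma^{-2}\le B_0^{1/4}$. Hence $B_0=O(\log^{4/3}(1/p))$, and so $B_0^2=O(1/p)$. All halving stages together therefore use $O(\log(1/\delta)/p^2)$ voters.

*Last stage.* Now $|X|\le\min\{m,\gamma^{-8}\}$. Decide the pairs in $X$ by majority. Every margin is at least $p\gamma$, so by Hoeffding's inequality
$$O\left(\frac{\log(\min\{m,1/\gamma\}/\delta)}{p^2\gamma^2}\right)$$
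voters suffice for error probability $\delta/3$. Adding the stages proves the sample bound.

Each halving stage runs at most $2B^{2k}\le e^{O(B_0)}=(1/p)^{O(1/\gamma^2)}$ tests. Together with Corollary 1, this gives the running time.

**Upper bound in (b).** Take $\delta=1/3$, and let constants depend on $\gamma$. If $r<\gamma^{-4}$, part (a) suffices. If $r\ge B_0$, the first stage suffices, with all of $X$ omitted.

Otherwise, run the first stage and then halve only while $B\ge r^2$. By (7), the halving stages use $O(B_0^2/p+e^{-c_1r}/p^2)$ voters for some $c_1>0$.

Now $|X|<r^2$. Run the matching rule on $X$ with $k=\lfloor r/2\rfloor$ and error probability $\delta/3$. Omit the endpoints of a maximal matching of the pairs it leaves undeclared. By Theorem 2, at most $r$ alternatives are omitted, and all remaining pairs have been declared correctly. By (6), this run uses $O(r^3/p+e^{-c_2r}/p^2)$ voters for some $c_2>0$.

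Finally, $r<B_0=O(\log(1/p))$. Hence $(B_0^2+r^3)/p=O(p^{-3/2})=O(e^{-c_3r}/p^2)$ for a sufficiently small $c_3>0$. The total is $O(\log m/p+e^{-cr}/p^2)$ with $c=\min\{c_1,c_2,c_3\}$. ∎
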